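# Remora: Modulo Quantized Memory in One-Pass Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector database that compresses points as they arrive must decide what to keep before it sees the rest of the data. We propose Remora, a method that stores one-bit residues of random projections, and use it to determine the memory needed for one-pass approximate nearest neighbor search. For $n$ high-dimensional points with integer coordinates bounded by $\Phi$, approximation $1+\epsilon$ and failure probability $\delta$, the answer is

$$\Theta\Big(\frac{n}{\epsilon^2}\Big(\log n+\log\frac1\delta\cdot\log\Phi\Big)\Big)\ \text{bits}.$$

For constant $\delta$ and polynomial $\Phi$, this improves the previous one-pass bound by a factor of $\log n$. Remora (1) keeps no uncompressed vector, (2) runs in polynomial time, and (3) supports deletions. We also find the optimal memory when the data is split among workers that do not communicate.

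## 1 Introduction

Nearest neighbor search underlies retrieval systems and nonparametric predictors, and memory often limits their scale. The classical remedy is a random projection [1, 2]. It takes $O(\epsilon^{-2}\log^2 n)$ bits per point when coordinates have $O(\log n)$ bits. Indyk and Wagner [3] were the first to go below this bound, with $O(\epsilon^{-2}\log n\log(1/\epsilon))$ bits per point.

Their encoder clusters the whole uncompressed data set to learn which distance scales matter for each point. A growing database does not have this information. A point that is isolated now may later acquire a neighbor at any scale, and by then its discarded digits are lost. To our knowledge, random projection has remained the best worst-case bound in this setting. This leaves a basic question: *How much memory does nearest neighbor search need when each point is seen only once?*

We answer it using the idea behind Moniqua, the decentralized training method of Lu and De Sa [4]: a receiver holding a nearby vector needs only residues of the sender's vector. Our contributions are as follows.

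- We show that quantizing each vector separately cannot beat random projection. (Section 3)
- We propose **Remora**, a **re**sidue me**mo**ry with **ra**nk-dependent precision, and prove that its size is optimal among one-pass algorithms. (Section 4)
- We extend Remora to deletions and to decentralized data, with a matching lower bound for every number of workers. (Section 5)

**Intuition behind Remora.** Treat the query as the receiver. When a stored point is known to be within about $B$ of the query, residues modulo $B$ determine their distance, and one bit of each residue is enough. The next lemma, known from work on universal quantization [5, 6], makes this precise. Throughout, $v \bmod 1$ takes values in $[-\frac12,\frac12)$.

**Lemma 1.** *Let $g\sim N(0,I_d)$, let $u$ be independent and uniform on $[0,1)$, and put*

$$Q_B(x)=\mathbf 1\{(\langle g,x\rangle/B+u)\bmod 1\ge0\}.$$

*Then $\Pr[Q_B(x)\ne Q_B(y)]=\psi(\|x-y\|/B)$, where $\psi(t)\le2t$ and $\psi$ has a continuous positive derivative on $(0,\infty)$.*

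Moniqua gets its a priori distance bound from consensus. Here we use every dyadic modulus, and the coarser ones certify the bound for the finer ones.

A union bound over the data would require $\epsilon^{-2}\log(n/\delta)$ bits per point at each modulus. Remora instead gives about $\epsilon^{-2}\log(i/\delta)$ bits to the $i$th arrival in a neighborhood. The error probabilities are then summable, and no early point ever needs more bits later. Long codes occur only in crowded regions, where neighboring codes nearly agree and can be compressed without loss.

## 2 Related Work

**Table 1.** Bits per point at constant failure probability, omitting constant factors and random seeds.

| | Bits per point | One pass | Deletions |
|---|---|---|---|
| Random projection [1, 2, 7] | $\epsilon^{-2}\log n\cdot\log\Phi$ | Yes | Yes |
| Indyk and Wagner [3] | $\epsilon^{-2}\log n\log\frac1\epsilon+\log\log\Phi$ | No | No |
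| **Remora** | $\epsilon^{-2}(\log n+\log\Phi)$ | **Yes** | **Yes** |
| **One-pass lower bound** | $\epsilon^{-2}(\log n+\log\Phi)$ | | |

**Offline Metric Compression.** Optimal sketches of the distances within a fixed set are known for additive error [8] and relative error [9]. The closest work to ours is [3], which handles new query points. It also studies offline estimation of all distances from a query. For that harder task it obtains the expression in our abstract up to a factor of $\log(1/\epsilon)$. Storing a point relative to a nearby one is central to [3, 9], and we use this idea too.

**Quantization with Side Information.** Coding for a decoder that holds a correlated signal goes back to Wyner and Ziv [10]. Moniqua [4] does this with modular arithmetic and thereby avoids keeping replicas of neighboring models. The periodic one-bit embedding in Lemma 1 is due to Boufounos and coauthors [5, 6]. Binary sketches for a single distance scale appear earlier in [7].

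**Streaming Methods and Lower Bounds.** Coleman et al. [11] give streaming near neighbor sketches whose size depends on the stability of the query. Online quantizers such as [12] encode vectors separately, with error proportional to their norms. Our estimate of a point's arrival rank borrows from probabilistic counting [13]. Our lower bounds combine the geometric scales used in [14, 15] with the view of search as identification from compressed records [16].

**How Remora improves on prior works.** Remora replaces the product $\log n\cdot\log\Phi$ by a sum, with no assumption on the data. Our lower bound shows that the $\log\log\Phi$ dependence available offline is impossible in one pass.

## 3 Setting and Notation

**The problem.** Points and queries lie in $\{-\Phi,\dots,\Phi\}^d$, with Euclidean distance. We take $\Phi\ge\max\{d,2\}$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac18]$. We write $\log$ for $\log_2$, and $C$ for absolute constants that may change between lines.

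A point is *live* if it has been inserted and not deleted. It is named by its position among the live points, ordered by age. A query $(y,k)$ asks for $k$ live points within distance $(1+\epsilon)D_k$ of $y$, where $D_k$ is the $k$th smallest distance from $y$ to a live point. Our upper bounds allow any $k$. Our lower bounds use only $k=1$.

**One-pass algorithms.** An algorithm keeps at most $S$ bits between insertions and cannot revisit earlier points. It may read a random tape, which is not charged to its memory. For each fixed stream of at most $n$ insertions and each fixed query, it must be correct with probability at least $1-\delta$. Define

$$\mathcal S(n,\delta)=n\epsilon^{-2}\big(\log n+\log(1/\delta)\log\Phi\big).$$

The lower bounds use the following high-dimensional assumption. The upper bounds do not need it.

**(A)** $n\ge2$, $\epsilon\le1/40$, and $d\ge C\epsilon^{-2}\log(n/\delta)$ for a sufficiently large $C$.

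**Failure with separate quantization.** The simplest one-pass design maps each vector to a code that does not depend on the other vectors. However the quantizer is chosen, this gives no asymptotic saving over random projection.

**Theorem 1.** *Under (A), if each vector is encoded into $s$ bits using only that vector, its index and the random tape, then $s=\Omega(\epsilon^{-2}\log(n/\delta)\log\Phi)$.*

## 4 Remora

For sufficiently large absolute constants $C_0,C_1$, set

$$\eta=\epsilon/7,\qquad w=\lceil C_0/\eta^2\rceil,\qquad b=\lceil\log(C_1/\delta)\rceil,\qquad \Lambda=\lceil\log(4\Phi\sqrt d)\rceil .$$

**Codes.** For each *scale* $\ell\in\{0,\dots,\Lambda\}$, the tape specifies an infinite sequence of independent copies of $Q_{2^{\ell+5}}$. Different scales are independent, and all points use the same maps. We divide each resulting code into *blocks* of $w$ bits.

At scale $\ell$, two points at distance $t2^\ell$ disagree in each bit with probability

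$$\varphi(t):=\psi(t/32)\le t/16 .$$

Let $H_\ell^a(x,y)$ be the fraction of disagreements in the first $a$ blocks.

**Tests.** Fix a radius $r\ge\frac12$. A scale $\ell$ is *relevant* if $2^\ell\ge r$. It *passes with $a$ blocks* if

$$H^a_\ell(x,y)\le\varphi\big(\max\{r2^{-\ell},\tfrac12\}\big).$$

Two points are *$r$-consistent* if every relevant scale passes with the number of blocks available for both. An uncompressed vector has all blocks available. Consistency at $r$ implies consistency at every larger radius.

The available lengths will depend on the codes themselves, so we need bounds that hold for all lengths at once.

**Lemma 2.** *Fix $x,y$, a radius $r\ge\frac12$ and an integer $a\ge1$.*

1. *If $\|x-y\|\le r/(1+\eta)$, then with probability at least $1-2^{-16a}$, every relevant scale passes with every number $a'\ge a$ of blocks.*
2. *If $\ell$ is relevant and $\|x-y\|\ge(1+\eta)\max\{r,2^{\ell-1}\}$, then the probability that $\ell$ passes with some $a'\ge a$ is at most $2^{-16a}$.*

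Each point $z$ receives an independent *priority* $G(z)\in\{0,1,\dots\}$ with $\Pr[G(z)\ge t]=2^{-t}$. The largest priority in a neighborhood estimates the logarithm of its population. The point also has *grades* $\gamma_0(z),\dots,\gamma_\Lambda(z)$. Its *row* consists of the first $b+\gamma_\ell(z)$ blocks at each scale $\ell$.

> **Algorithm 1: Remora**
>
> **Refresh$(z)$.** For every $\ell$, let $m_\ell$ be the largest priority among $z$ and the older live points that are $2^{\ell+4}$-consistent with $z$. After computing all the $m_\ell$, set $\gamma_\ell(z)\leftarrow\min\{\gamma_\ell(z),m_\ell\}$ and shorten the row accordingly.
>
> **Insert$(z)$.** Draw $G(z)$, set all grades of $z$ to $\infty$, and call Refresh$(z)$. Discard the vector and pack the rows.
>
> **Query$(y,k)$.** For each live $x$, find the least $r\in\{\frac12(1+\eta)^i:i=0,1,\dots\}$ at which $x$ and $y$ are $r$-consistent. Return $k$ points with the smallest values.

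**Packing.** The memory holds the number of live points and one record for each. The record of $z$ contains:

- Its priority and grades. These form a nondecreasing sequence, which we write as unary differences.
- A pointer to a *younger* live point $p$, or a null pointer.
- For each scale, a flag followed by either the raw string or its difference from the string of $p$.

To write a difference, take the XOR of the two strings over their common length $N$. If it has $f$ ones, write $f$ in unary and give their positions in $\lceil\log\binom Nf\rceil$ bits. Then append any remaining bits of $z$.

Each record uses the pointer and flags that make it shortest. This choice depends only on the rows. The pointers are acyclic, so every row can be recovered exactly.

**Theorem 2.** *On any fixed stream of at most $n$ insertions and any fixed query, with probability at least $1-\delta$, Remora answers correctly and its memory is $O(\mathcal S(n,\delta))$ bits throughout the stream.*

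Stopping if the memory exceeds this bound gives a one-pass algorithm in the sense of Section 3. No such algorithm does better.

**Theorem 3.** *Under (A), every one-pass algorithm needs $\Omega(\mathcal S(n,\delta))$ bits.*

**Corollary 1.** *Under (A), with $\Phi=n^{\Theta(1)}$, the optimal one-pass memory is $\Theta(\epsilon^{-2}n\log n)$ for constant $\delta$, and $\Theta(\epsilon^{-2}n\log^2n)$ for $\delta=n^{-\Theta(1)}$.*

**The cost of one pass.** Fix $\epsilon$ in Corollary 1. The offline sketch of [3] uses $O(n\log n)$ bits in both regimes, apart from its random seeds. One pass therefore matches it at constant confidence, but costs an extra factor of $\log n$ when $\delta=n^{-\Theta(1)}$.

**Running time.** Each operation compares at most $n^2$ pairs of rows, and each row is decoded along at most $n$ pointers. Remora thus uses polynomially many real arithmetic operations.

**The random tape.** Newman's sampling argument [17] replaces the tape in Theorem 2 by a stored seed of $O(\log(nd\Phi/\delta))$ bits, which fits within the bound. This replacement is nonconstructive.

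## 5 Scalable Remora

**Remora with Deletions.** To delete a point, unpack the rows and remove its row. Then refresh all remaining points and pack again. All tests in this step are evaluated before any row is shortened. They compare stored codes, so no original vector is needed.

**Theorem 4.** *After any fixed sequence of insertions and deletions that leaves $n$ live points, with probability at least $1-\delta$, Remora occupies $O(\mathcal S(n,\delta))$ bits and answers a given query correctly.*

The bound does not depend on the number of past updates or on the largest past size. It holds at each fixed time. We do not claim it simultaneously at all times of an unbounded sequence.

**Remora with Decentralized Data.** Suppose $P$ divides $n$, and each of $P$ workers receives a stream of $n/P$ points. The workers have fixed memory budgets and do not communicate. Queries are answered from their combined memories.

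**Theorem 5.** *Under (A), the optimal total memory is*

$$\Theta\big(n\epsilon^{-2}(\log n+\log(P/\delta)\log\Phi)\big).$$

*It is attained by running Remora on every worker with failure parameter $\delta/P$.*

This interpolates between Theorems 2 and 3 at $P=1$ and Theorem 1 at $P=n$.

## 6 Conclusions

We determined, up to constant factors, the memory needed for one-pass nearest neighbor search in high dimension. The optimal method stores one-bit residues and spends more of them on late arrivals in crowded regions. Our guarantees are for inputs chosen independently of the random tape, and our queries scan all rows. Adaptive inputs and sublinear query time within this one-pass bound are not addressed here.

---

# Supplementary Material

## A Overview

Section B proves Lemmas 1 and 2. Section C proves the upper bounds in Theorems 2, 4 and 5. Section D proves the lower bounds in Theorems 1, 3 and 5. Corollary 1 follows by substitution.

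## B One-Bit Residues

**Proof of Lemma 1.** Put $v=\langle g,x-y\rangle/B$. Given $g$, the two residues lie at distance $|v\bmod1|$ on a circle of length one. A uniformly rotated half circle separates them with probability

$$2|v\bmod1|=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos2\pi kv}{k^2}.$$

Since $v\sim N(0,t^2)$ with $t=\|x-y\|/B$,

$$\psi(t)=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-2\pi^2k^2t^2}}{k^2}.$$

Termwise differentiation gives a continuous positive derivative for $t>0$. Also $\psi(t)\le2\mathbb E|v|\le2t$. ∎

**Proof of Lemma 2.** Let $c_0>0$ be the minimum of $\varphi'$ on $[\frac14,2]$. At a relevant scale the threshold is $\varphi(v)$, where $v=\max\{r2^{-\ell},\frac12\}\in[\frac12,1]$.

In part 1 the disagreement probability is at most $\varphi(v/(1+\eta))$. In part 2 it is at least $\varphi((1+\eta)v)$. Both differ from the threshold by at least $c_0\eta/4$. By Hoeffding's inequality, a test with $N=a'w$ bits gives the wrong outcome with probability at most

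$$\exp(-c_0^2\eta^2N/8).\tag{1}$$

For large $C_0$ this is at most $2^{-18a'}$. Summing over $a'\ge a$ proves part 2.

For part 1, let $\ell_0$ be the lowest relevant scale, and put $\tau=\varphi(\frac12)$. At scale $\ell_0+j$ the disagreement probability is at most $2^{-j}$ and the threshold is at least $\tau$. For $j\ge2/\tau$, a union bound over subsets of bits shows that the test fails with probability at most

$$2^N2^{-j\tau N}\le2^{-\tau N(j+1)/4}.$$

For the constantly many smaller $j$, use (1). For large $C_0$, both bounds are at most $2^{-18a'(j+1)}$. Their sum over $j\ge0$ and $a'\ge a$ is at most $4\cdot2^{-18a}\le2^{-16a}$. ∎

## C Remora (Proofs of the Upper Bounds)

### C.1 Notation

Fix a sequence of updates, possibly including deletions, and consider the state at its end. Write $x\preceq z$ if $x$ is live and is either $z$ itself or older than $z$. For live $z$ and every integer $\ell\ge0$, define

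$$\mathcal N_\ell(z)=\{x\preceq z:\|x-z\|\le2^{\ell+3}\},\qquad\Gamma_\ell(z)=\max_{x\in\mathcal N_\ell(z)}G(x).$$

If no test erred, we would have $\Gamma_\ell(z)\le\gamma_\ell(z)\le\Gamma_{\ell+2}(z)$. We measure the violation by

$$e_\ell(z)=(\Gamma_\ell(z)-\gamma_\ell(z))_++(\gamma_\ell(z)-\Gamma_{\ell+2}(z))_+,\qquad e(z)=\sum_{\ell=0}^\Lambda e_\ell(z).$$

Two facts follow from the algorithm.

**(F1)** Grades never increase over time, and $G(z)\le\gamma_0(z)\le\dots\le\gamma_\Lambda(z)$. This is because each refresh takes a minimum with a nondecreasing sequence bounded below by $G(z)$.

**(F2)** For each $z$ and $\ell$, we have $\gamma_\ell(z)\le G(x)$ for some $x\preceq z$ that either equals $z$ or was $2^{\ell+4}$-consistent with $z$ at the last refresh of $z$. This $x$ is still live because every deletion triggers a refresh.

Put $q_i=\lfloor\frac12\log i\rfloor$. Since $b\ge1$, we have $2^{-16(b+q_i)}\le i^{-8}$. The constants in the probability bounds below do not depend on $C_1$.

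### C.2 Proofs of Theorems 2 and 4, and the upper bound in Theorem 5

*Correctness.* Let $r$ be the least value in the query grid with $r\ge(1+\eta)D_k$. This value is deterministic. By Lemma 4 below, with probability at least $1-C2^{-b}$:

- every live point within $D_k$ of $y$ is $r$-consistent with $y$;
- every $r$-consistent point is at distance less than $(1+\eta)r$.

At least $k$ points are then $r$-consistent, so all returned points are. If $D_k\ge1$, their distances are at most $(1+\eta)^3D_k\le(1+\epsilon)D_k$. Otherwise $D_k=0$ and $r=\frac12$, so their distances are less than one and hence zero.

*Memory.* By Lemmas 6 and 7, with probability at least $1-C2^{-b}$ the memory is

$$O\big(nw(\log n+b\Lambda)\big)=O(\mathcal S(n,\delta)).$$

Choosing $C_1$ large proves Theorem 4.

Without deletions, $\gamma_\ell(z)$, $\Gamma_\ell(z)$ and $e(z)$ never change after $z$ is inserted. The events of Lemma 6 for the full stream therefore imply the same events for every prefix, with the same $n$. Lemma 7 then bounds the memory at all times. This proves Theorem 2.

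For Theorem 5, let each worker compute the values in Query for its own points, and return the $k$ smallest overall. Define $r$ using the global $D_k$. Apply Lemmas 4, 6 and 7 on each worker, and take a union bound over the workers. The total memory is $O(P\cdot\mathcal S(n/P,\delta/P))$. ∎

### C.3 Lemmas for Remora

**Lemma 3.** *Let $z$ be live and let $\ell$ be a scale.*

1. *Conditionally on all priorities, $\Pr[\gamma_\ell(z)<\Gamma_\ell(z)]\le2^{-16(b+\Gamma_\ell(z))}$.*
2. *If $|\mathcal N_\ell(z)|\ge i$, then $\Pr[\gamma_\ell(z)<q_i]\le Ci^{-8}$.*

*Proof.* Condition on the priorities, which are independent of the codes. Let $x$ attain $\Gamma_\ell(z)$. If $x=z$, part 1 follows from (F1). Otherwise apply part 1 of Lemma 2 to $x,z$ with $r=2^{\ell+4}$ and $a=b+G(x)$, and suppose its conclusion holds.

We show by induction over the refreshes of $z$ that $\gamma_\ell(z)\ge G(x)$. The initial grade is infinite. Before any refresh, (F1) and the induction hypothesis give both points at least $a$ blocks at all scales from $\ell$ upward. They are therefore $r$-consistent. The point $x$ is live at that moment, so $m_\ell\ge G(x)$ and the inequality persists. This proves part 1.

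For part 2, we have $\Pr[\Gamma_\ell(z)<q_i]\le(1-2^{-q_i})^i\le e^{-\sqrt i}$. By part 1, the required probability is at most $e^{-\sqrt i}+i^{-8}$. ∎

The next lemma sums the errors over all points without a factor of $n$.

**Lemma 4.** *Fix $r\ge\frac12$. Let $y$ be a query and $\mathcal X$ the live points, or let $y$ be a live point and $\mathcal X$ the older live points. For $x\in\mathcal X$, let $F(x)$ be the event that every relevant scale passes with some number of blocks at least as large as the number now available for both $x$ and $y$. Then*

$$\sum_{x\in\mathcal X:\ \|x-y\|\ge(1+\eta)r}\sqrt{\Pr[F(x)]}\le C2^{-b}.\tag{2}$$

*If $y$ is a query, then with probability at least $1-C2^{-b}$, all live points within $r/(1+\eta)$ of $y$ are $r$-consistent with it, and none at distance at least $(1+\eta)r$ is.*

*Proof.* If $r>2^\Lambda$, no scale is relevant and no point is far enough to appear in (2), so both claims hold. Otherwise let $\ell_0$ be the lowest relevant scale. Then $r\le2^{\ell_0}\le2r$.

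For $j\ge0$, let shell $j$ consist of the $x\in\mathcal X$ with

$$(1+\eta)r2^j\le\|x-y\|<(1+\eta)r2^{j+1}.$$

Let $x$ be the $i$th oldest point of this shell. We bound $\Pr[F(x)]$ in two ways.

First, $2^{\ell_0+j}\le2\|x-y\|\le2^\Lambda$, so the scales $\ell_0,\dots,\ell_0+j$ all exist. Each of these scales $\ell$ satisfies $\max\{r,2^{\ell-1}\}\le r2^j$, so part 2 of Lemma 2 applies to it. The event $F(x)$ implies that each passes with some $a'\ge b$. These events are independent across scales, which gives

$$\Pr[F(x)]\le2^{-16b(j+1)}.$$

Second, put $\ell=\ell_0+j$. The shell lies within $2^{\ell+2}$ of $y$. Hence $|\mathcal N_\ell(x)|\ge i$, and also $|\mathcal N_\ell(y)|\ge i$ when $y$ is live. By Lemma 3, both points have at least $b+q_i$ blocks at scale $\ell$, except with probability $Ci^{-8}$. Part 2 of Lemma 2 and a union bound give

$$\Pr[F(x)]\le Ci^{-8}+2^{-16(b+q_i)}\le Ci^{-8}.$$

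Multiplying the two bounds and taking fourth roots yields

$$\sqrt{\Pr[F(x)]}\le C2^{-4b(j+1)}i^{-2}.$$

Summing over $i$ and $j$ proves (2). Since $r$-consistency implies $F(x)$, this also proves the claim about far points.

Finally, let $y$ be a query and let $x$ be the $i$th oldest live point within $r/(1+\eta)$ of it. Then $|\mathcal N_{\ell_0}(x)|\ge i$. By Lemma 3 and (F1), $x$ has at least $b+q_i$ blocks at every relevant scale, except with probability $Ci^{-8}$. It always has at least $b$. By part 1 of Lemma 2, it is inconsistent with probability at most

$$\min\{2^{-16b},Ci^{-8}\}\le C2^{-8b}i^{-4}.$$

Summing over $i$ completes the proof. ∎

**Lemma 5.** *For every live $z$ and every scale $\ell$, $\mathbb E\,e_\ell(z)\le C2^{-b}$.*

*Proof.* By part 1 of Lemma 3,

$$\mathbb E(\Gamma_\ell(z)-\gamma_\ell(z))_+\le\mathbb E\big[\Gamma_\ell(z)2^{-16(b+\Gamma_\ell(z))}\big]\le2^{-b}.$$

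Now suppose $\gamma_\ell(z)>\Gamma_{\ell+2}(z)$. The point $x$ in (F2) must then be older than $z$ and at distance more than $2^{\ell+5}$ from it. Rows only shrink, so the event $F(x)$ of Lemma 4 occurs with $y=z$ and $r=2^{\ell+4}$. Sum over all older live $x$ at such a distance. Using $\mathbb EG(x)^2=3$, the Cauchy–Schwarz inequality and (2),

$$\mathbb E(\gamma_\ell(z)-\Gamma_{\ell+2}(z))_+\le\sum_x\mathbb E[G(x)\mathbf 1_{F(x)}]\le\sqrt3\sum_x\sqrt{\Pr[F(x)]}\le C2^{-b}.\qquad∎$$

For the memory bound, put

$$G_*=\lceil\log n\rceil+b,\qquad M=w(b+G_*).$$

For live points $z,p$, let $h(z,p)$ be the least $\ell\ge0$ with $2^\ell\ge\|z-p\|$. Let $f_j(z,p)$ count their disagreements among the first $M$ code bits at scale $h(z,p)+j$, whether or not those bits are stored. Set it to zero if that scale exceeds $\Lambda$.

**Lemma 6.** *If at most $n$ points are live, then with probability at least $1-C2^{-b}$ the following hold, with all points ranging over the live set.*

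- **(E1)** $G(x)\le G_*$ *for every $x$.*
- **(E2)** $\sum_x(G(x)-b)_+^2\le n$.
- **(E3)** $\sum_ze(z)\le n(\Lambda+1)$.
- **(E4)** $\sum_{j\ge0}(j+1)f_j(z,p)\le5M$ *for every pair $z,p$.*

*Proof.* A union bound gives (E1). Markov's inequality gives (E2), because $\mathbb E(G(x)-b)_+^2=3\cdot2^{-b}$. Together with Lemma 5, it also gives (E3).

Let $W$ be the sum in (E4) for a fixed pair. The disagreements are independent, and those counted by $f_j$ have probability at most $2^{-j-4}$. Hence

$$\mathbb E\,2^{W/2}\le\exp\Big(M\sum_{j\ge0}2^{-j-4}2^{(j+1)/2}\Big)\le2^{M/2}.$$

It follows that $\Pr[W>5M]\le2^{-2M}\le n^{-2}2^{-b}$. A union bound over pairs gives (E4). ∎

**Lemma 7.** *If at most $n$ points are live and (E1)–(E4) hold, the packed memory has $O(nM+nwb\Lambda)$ bits.*

*Proof.* Packing minimizes each record, so it suffices to exhibit one good choice of pointers and flags. This choice may use the true distances.

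By (F2) and (E1), all grades are at most $G_*$, and each stored string has length at most $M$. The priorities, grades, pointers and flags therefore take $O(n(G_*+\Lambda))$ bits.

Assign $z$ to the *class* $c(z)=\lfloor e(z)/(\Lambda+1)\rfloor$. By (E3), $\sum_zc(z)\le n$. Let $p(z)$ be the nearest younger live point in the same class, and put $h(z)=h(z,p(z))$. Sharing a class ensures that

$$e(p(z))\le e(z)+\Lambda+1.\tag{3}$$

If there is no such point, use the null pointer and put $h(z)=\infty$. We store differences at scales $\ell\ge h(z)$ and raw strings at the others. There are four costs to bound.

*XOR strings.* For $N\le M$ and $j\ge0$, the inequality $\binom Nf2^{-jf}\le(1+2^{-j})^N$ gives

$$\log\binom Nf\le jf+2^{1-j}M.$$

The XOR at scale $h(z)+j$ thus costs at most $2+(j+1)f_j(z,p(z))+2^{1-j}M$ bits. By (E4), these costs sum to $O(M+\Lambda)$ per point.

*Bits beyond the common length.* Write $p=p(z)$ and let $\ell\ge h(z)$. Since $p$ is younger than $z$ and $\|z-p\|\le2^\ell$, we have $\mathcal N_{\ell+2}(z)\subseteq\mathcal N_{\ell+3}(p)$. Therefore

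$$(\gamma_\ell(z)-\gamma_\ell(p))_+\le\Gamma_{\ell+3}(p)-\Gamma_\ell(p)+e_\ell(z)+e_\ell(p).$$

Summed over $\ell$, the differences of $\Gamma$ telescope to at most $3G_*$. By (3) and (E3), the total over all points is at most $3n(G_*+\Lambda+1)$ blocks.

*The scales $h(z)-6\le\ell<h(z)$.* These cost at most $6M$ bits per point.

*The scales $\ell\le h(z)-7$.* Fix $\ell$ and a class $c$. Consider the points $z$ in that class with $h(z)\ge\ell+7$. Each is more than $2^{\ell+6}$ from every younger point of the class. They are thus pairwise more than $2^{\ell+6}$ apart, and their sets $\mathcal N_{\ell+2}(z)$ are disjoint.

Consequently $\Gamma_{\ell+2}(z)=G(x_z)$ for distinct live points $x_z$. The number of blocks that $z$ stores at scale $\ell$ satisfies

$$b+\gamma_\ell(z)\le2b+c+e_\ell(z)+(G(x_z)-b-c)_+.$$

Sum over these points and then over classes. For every $x$,

$$\sum_{c\ge0}(G(x)-b-c)_+\le(G(x)-b)_+^2.$$

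Using (E2) and $\sum_zc(z)\le n$, the total at scale $\ell$ is at most $2nb+2n+\sum_ze_\ell(z)$ blocks. By (E3), the total over all scales is $O(nb\Lambda)$ blocks.

Each block has $w$ bits. Adding the four costs proves the lemma. ∎

## D Lower Bounds (Proofs of Theorems 1, 3 and 5)

### D.1 Setting

Put $\rho=20\epsilon\le\frac12$ and $L=\lfloor\log\Phi\rfloor-4$. Under (A), $\Phi\ge d$ is large, so $L=\Omega(\log\Phi)$. Information is measured in nats, and $R$ denotes all randomness used by the algorithm. A *noisy copy* of $X\in\{\pm1\}^d$ flips each coordinate independently with probability $(1-\rho)/2$.

Fix *labels* $v_1,\dots,v_n\in\{\pm1\}^d$ with pairwise Hamming distances at least $d/4$. Random labels have this property with positive probability under (A). A point with label $i$ and uniformly random *digits* $X^0,\dots,X^{L-1}\in\{\pm1\}^d$ is

$$x=2^{L+3}v_i+\sum_{j=0}^{L-1}2^jX^j.$$

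Given a level $j$, the digits $X^{>j}$ and a vector $Y\in\{\pm1\}^d$, form the query

$$y=2^{L+3}v_i+\sum_{j'>j}2^{j'}X^{j'}+2^jY.\tag{4}$$

Write $\Delta(x')=\|x'-y\|^2/(4^jd)$. We use three observations.

**(O1)** Every point with another label has $\Delta\ge49$. Indeed, it differs from $y$ by at least $14\cdot2^L$ in at least $d/4$ coordinates.

**(O2)** Let $x'$ have label $i$ and digits $X^{>j}$ above level $j$, with its other digits independent and uniform. Put $\mu_j=2+(1-4^{-j})/3$. Then $\Delta(x')$ has mean

- $\mu_j-2\rho$ if $Y$ is a noisy copy of the $j$th digit of $x'$;
- $\mu_j$ if $Y$ is uniform and independent of $x'$.

In both cases it is an average of $d$ independent variables in $[0,9]$. By Hoeffding's inequality and (A), it lies within $\rho/4$ of its mean except with probability $\delta/n$.

**(O3)** If live points $x',x''$ satisfy $\Delta(x')\le3$ and $\Delta(x'')\ge\Delta(x')+\rho/2$, then $x''$ is not a valid answer. This is because $1+\rho/6>(1+\epsilon)^2$.

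### D.2 Proof of Theorem 3

*The term $n\epsilon^{-2}\log n$.* Insert $n$ points with the same label and independent digits, and take $j=L-1$. Let $X_t$ be the top digit of point $t$, and let $V$ consist of the memory and $R$.

If $Y$ is a noisy copy of $X_t$, then by (O2) and (O3) the query (4) returns point $t$ with probability at least $1-2\delta$. The $X_t$ and $R$ are mutually independent. Lemma 9 below therefore gives

$$S\ln2\ge\sum_tI(V;X_t)=\Omega\big(n\epsilon^{-2}\log(n/\delta)\big).\tag{5}$$

This argument applies to any $S$-bit summary of the data.

*The term $n\epsilon^{-2}\log(1/\delta)\log\Phi$.* Insert $x_1,\dots,x_{n-1}$ with distinct labels and independent digits $X_i^j$. Let $\mathcal M$ be the resulting memory. Fix $i,j$ and put $V=(\mathcal M,R,X_i^{>j})$.

Choose a fixed vector $u\in\{2^j,2^{j+1}\}^d$ for which $\|u\|^2/(4^jd)$ is within $\rho/4$ of $\mu_j-\rho$. Such a vector exists because this ratio ranges from $1$ to $4$ in steps of $3/d$.

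Given $V$ and $Y$, perform the following test. Form $y$ by (4), resume the algorithm, insert $z=y+u$, and query $y$. Accept if the answer is $x_i$. All coordinates have magnitude at most $10\cdot2^L\le\Phi$, so this is a legal input, and it is independent of $R$.

If $Y$ is a noisy copy of $X_i^j$, then by (O1)–(O3), $x_i$ is the only valid answer with probability at least $1-\delta$. If $Y$ is independent and uniform, the same is true of $z$. The two acceptance probabilities thus satisfy $\alpha\ge1-2\delta$ and $\beta\le2\delta$.

Since $X_i^j$ is independent of $(R,X_i^{>j})$ and $\delta\le\frac18$, Lemma 8 gives

$$3\rho^2\,I(\mathcal M;X_i^j\mid R,X_i^{>j})\ge J(1-2\delta,2\delta)\ge\tfrac12\ln(1/\delta).$$

Apply the chain rule over $j$ and independence over $i$:

$$S\ln2\ge\sum_iI(\mathcal M;x_i\mid R)\ge\frac{(n-1)L\ln(1/\delta)}{6\rho^2}.$$

Together with (5), this proves the theorem. ∎

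### D.3 Proofs of the lower bound in Theorem 5 and of Theorem 1

The case $P=1$ is Theorem 3, and (5) supplies the $\log n$ term for every $P$. Let $P\ge2$. Worker $t$ has memory $\mathcal M_t$ of $S_t$ bits and receives one point $x_{t,i}$ for each label $i\le n/P$. With all digits of its input independent and uniform, define

$$I_{t,i,j}=I(\mathcal M_t;X_{t,i}^j\mid R,X_{t,i}^{>j}).$$

As above, $\sum_{i,j}I_{t,i,j}\le S_t\ln2$.

Fix $i,j$. Couple the inputs so that the $P$ points with label $i$ share their digits $Z$ above level $j$. Keep all other digits independent. Each worker's input distribution is unchanged.

Put $V=(R,Z,\mathcal M_1,\dots,\mathcal M_P)$. Given $(R,Z)$, the workers' inputs are independent, and $X_{t,i}^j$ is still uniform. Hence $I(V;X_{t,i}^j)=I_{t,i,j}$.

If $Y$ is a noisy copy of $X_{t,i}^j$, then by (O1)–(O3) the query (4) returns $x_{t,i}$ with probability at least $1-2\delta$. The rule that forms this query from $V$ and $Y$ does not depend on $t$. Lemma 9 gives

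$$\sum_tI_{t,i,j}\ge\frac{P\ln(P/\delta)}{36\rho^2}.$$

Summing over the $nL/P$ pairs $(i,j)$ yields

$$\sum_tS_t=\Omega\big(n\epsilon^{-2}\log(P/\delta)\log\Phi\big).$$

Theorem 1 is the case $P=n$. ∎

### D.4 Lemmas for the lower bounds

Let

$$J(\alpha,\beta)=(\alpha-\beta)\ln\frac{\alpha(1-\beta)}{\beta(1-\alpha)}$$

be the sum of the two Kullback–Leibler divergences between Bernoulli laws with means $\alpha$ and $\beta$. It is jointly convex. For $\alpha>\beta$, it increases in $\alpha$ and decreases in $\beta$.

**Lemma 8.** *Let $X$ be uniform on $\{\pm1\}^d$ and jointly distributed with $V$. Let $Y$ be a noisy copy of $X$, with noise independent of $(V,X)$. Let $Y'$ be uniform and independent of $V$. If a test accepts $(V,Y)$ with probability $\alpha$ and $(V,Y')$ with probability $\beta$, then $J(\alpha,\beta)\le3\rho^2I(V;X)$.*

*Proof.* Let $U$ be the uniform law, and let $T_\rho f(x)$ be the average of $f$ over noisy copies of $x$. We use the classical forward and reverse hypercontractive inequalities [18, 19]. For $f\ge0$ and $t\ge0$, with norms taken under $U$, they state that

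$$\|T_\rho f\|_{1+t}\le\|f\|_{1+\rho^2t},\qquad\exp(\mathbb E_U\ln T_\rho f)\ge\|f\|_{1-\rho^2}.$$

Let $f$ be the density of a law $\nu$ with respect to $U$, and let $\nu'$ have density $T_\rho f$. The first inequality is an equality at $t=0$. Differentiating there gives

$$D(\nu'\|U)\le\rho^2D(\nu\|U).$$

The second inequality and Jensen's inequality give

$$D(U\|\nu')\le-\frac{\ln\mathbb E_\nu f^{-\rho^2}}{1-\rho^2}\le\frac{\rho^2}{1-\rho^2}D(\nu\|U).$$

Take $\nu$ to be the law of $X$ given $V$, and average over $V$. Since $\rho\le\frac12$, the two divergences between $(V,Y)$ and $(V,Y')$ sum to at most $3\rho^2I(V;X)$. The data processing inequality finishes the proof. ∎

**Lemma 9.** *Let $N\ge2$, and let each of $X_1,\dots,X_N$ be uniform on $\{\pm1\}^d$. Suppose one decoder, given $V$ and a noisy copy of $X_t$, outputs $t$ with probability at least $1-2\delta$, for every $t$. Then*

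$$\sum_{t=1}^NI(V;X_t)\ge\frac{N\ln(N/\delta)}{36\rho^2}.$$

*Proof.* Let $\beta_t$ be the probability that the decoder outputs $t$ when given $V$ and an independent uniform vector. Then $\sum_t\beta_t\le1$. Apply Lemma 8 to each test "the output is $t$". By convexity and monotonicity of $J$,

$$\frac{3\rho^2}N\sum_tI(V;X_t)\ge J(1-2\delta,1/N)\ge\frac14\ln\frac{3N}{16\delta}\ge\frac1{12}\ln\frac N\delta.$$

The last step uses $N/\delta\ge16$. ∎
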